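# The Exact Convergence Rate of Mini-batch Estimation for Deep Cox Models at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Cox neural networks are usually trained on the partial likelihoods of mini-batches. Zeng, Tang, Ren and Ding proved that, for a fixed batch size, the resulting estimator (mb-MPLE) has error $O_p(\Upsilon_n\log^2n)$, where $\Upsilon_n$ is the minimax rate for compositions of Hölder functions. We determine the order of its risk. For networks of depth $K$ with $\varsigma$ nonzero parameters, the squared error is at most a constant times $V^{-2\gamma}+V/n_w$. Here $V=\varsigma K\log n$, $\gamma$ is a smoothness exponent, and $n_w$ is an effective sample size set by the batches and the censoring. The constant does not depend on the batch size or the batch schedule, and we prove a matching lower bound. Under the usual censoring assumption, the earlier architecture has error of exact order $\Upsilon_n\log^{3/2}n$, while a sparser one attains $\Upsilon_n$ with no logarithmic factor. Both statements hold for every batch size from $2$ to $n$. Under heavy censoring, the batch size can change the exponent of the rate. A single explicit penalty adapts to unknown smoothness and censoring.

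## 1 Introduction

The Cox model (Cox, 1972) links a censored event time to covariates through a relative risk function $f_0$. When $f_0$ is modeled by a deep network (Cox-NN), the full partial likelihood is often too expensive to differentiate, because each event is compared with everyone still at risk. Stochastic gradient descent (SGD) is then run with risk sets formed inside each mini-batch. This changes the objective, so its optimizer, the mini-batch maximum partial likelihood estimator (mb-MPLE), needs its own theory.

For the full partial likelihood, Zhong et al. (2022) proved the rate $\Upsilon_n\log^2n$. Tarkhan and Simon (2024) showed that the expected mini-batch score vanishes at the truth. Zeng et al. (2024, Theorem 1) obtained the rate $\Upsilon_n\log^2n$ for the mb-MPLE with a fixed batch size $s$, using a Hoeffding decomposition whose constants grow with $s$. Ghosal et al. (2026, Theorem 2) gave a full-sample oracle inequality that allows optimization error and yields excess risk $\Upsilon_n^2\log^3n$. For least squares regression with ReLU networks, the logarithms have been removed by Ou and Bölcskei (2024) for univariate Lipschitz functions and by Nagler (2026) for Hölder balls.

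These results do not say whether a deep Cox estimator can attain $\Upsilon_n$, whether the logarithms reflect a real loss, or how the risk depends on $s$. We answer all three questions.

- First, we prove an exponential error bound whose constants are the same for all batch sizes $2\le s\le n$ and all batch schedules. For a suitable network it gives the rate $\Upsilon_n$. To our knowledge, this is new even for $s=n$.

- Second, we prove a matching lower bound for the estimator itself. With the architecture of Zeng et al. (2024), the error has exact order $\Upsilon_n\log^{3/2}n$ at every $f_0$ in the class. A sharper analysis of that architecture therefore cannot remove the logarithm.

- Third, we let the event probability tend to zero. The sample size is then replaced by the expected number of events that have another at-risk subject in their batch. This shows when small batches are harmless and when they cost a power of $n$.

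Section 2 defines the model and the estimator. Section 3 states the rates, Section 4 examines the batch size, and Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Background and Problem Setup

### 2.1 Cox Model and Deep Neural Network

We observe $n$ i.i.d. copies $D_i$ of $(X,T,\Delta)$, where $X\in[0,1]^p$, $T=\min(T^*,C^*,\tau)$ and $\Delta=I(T^*\le C^*\wedge\tau)$. Here $C^*$ is a censoring time and $\tau$ is the end of follow-up. Given $X$, the event time $T^*$ has hazard $\lambda_0(t)e^{f_0(X)}$. Write $\Lambda_0(t)=\int_0^t\lambda_0$.

Let $\sigma(z)=\max(z,0)$. As in Zeng et al. (2024), the class $\mathcal F=\mathcal F(K,\varsigma,\mathbf p,\mathcal D)$ consists of the networks
$$f(x)=W_K\sigma(\cdots\sigma(W_0x+v_0)\cdots)+v_K$$
with hidden widths $p_1,\dots,p_K$, all parameters in $[-1,1]$, at most $\varsigma$ nonzero entries in $W_1,v_1,\dots,W_K,v_K$, and $|f|\le\mathcal D$ on $[0,1]^p$. We call
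$$V=\varsigma K\log n$$
the *capacity* of $\mathcal F$.

The $\alpha$-Hölder norm is the sum of the sup-norms of all derivatives of order at most $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder seminorms of those of order $\lceil\alpha\rceil-1$. The class $\mathcal H(q,\vec\alpha,\mathbf d,\tilde{\mathbf d},M)$ of Schmidt-Hieber (2020) contains the compositions $h_q\circ\dots\circ h_0:[0,1]^p\to\mathbb R$ with $h_i:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$ and $|a_i|,|b_i|\le M$. Each component of $h_i$ depends on at most $\tilde d_i$ variables and has $\alpha_i$-Hölder norm at most $M$. Put
$$\tilde\alpha_i=\alpha_i\prod_{k>i}(\alpha_k\wedge1),\qquad \gamma=\min_i\tilde\alpha_i/\tilde d_i,\qquad \Upsilon_n=n^{-\gamma/(2\gamma+1)}.$$

### 2.2 Batch Schedules

The loss of a batch $B\subseteq\{1,\dots,n\}$ is
$$L_B(f)=\sum_{i\in B}\Delta_i\Big[-f(X_i)+\log\sum_{j\in B}I(T_j\ge T_i)e^{f(X_j)}\Big].$$
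A *schedule* is a family of nonrandom weights $w_B\ge0$, indexed by batches with $|B|\ge2$, such that $\sum_{B\ni i}w_B\le1$ for every $i$. The last condition only fixes the scale. The schedule is *balanced* if equality holds for every $i$. The mb-MPLE minimizes
$$L_w(f)=\sum_Bw_BL_B(f)$$
over $\mathcal F$. The following schedules are balanced.

- *Stochastic batches (SB):* $w_B=\binom{n-1}{s-1}^{-1}$ for all $|B|=s$. This gives the estimator in Theorem 1 of Zeng et al. (2024), and the ordinary partial likelihood estimator when $s=n$.
- *Fixed batches (FB):* $w_B=1$ on the blocks of a partition.
- *Reshuffling:* the average of any number of FB schedules. If the partitions are drawn independently of the data, we condition on them.

For a measurable estimator $\tilde f\in\mathcal F$, define its optimization gap and its centered version by
$$\mathcal E=L_w(\tilde f)-\min_{\mathcal F}L_w,\qquad \hat f=\tilde f-\frac1n\sum_{i=1}^n\tilde f(X_i).$$
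We write $\|\cdot\|$ for the $L^2(P_X)$ norm and $v(g)=\operatorname{Var}g(X)$.

## 3 Statistical Properties of the mb-MPLE

### 3.1 Upper Bound

Fix $\delta,a\in(0,1]$ and $A\ge1$. The law of the data may depend on $n$, subject to the following assumptions.

- **(A1)** $T^*$ and $C^*$ are independent given $X$.
- **(A2′)** $0<\Lambda_0(\tau)\le1/\delta$. There are a nonincreasing $y:[0,\tau]\to[0,1]$ and a time $t_0\le\tau$ with $\Lambda_0(t_0)\ge\delta\Lambda_0(\tau)$ such that
$$P(C^*\ge t\mid X)\le y(t)\ \ (t\le\tau),\qquad P(C^*\ge t\mid X)\ge\delta y(t)\ \ (t\le t_0).$$
- **(A3)** $X$ has a density that is at least $\delta$ on $[0,1]^p$.
- **(N1)** $f_0\in\mathcal H_0=\{f\in\mathcal H(q,\vec\alpha,\mathbf d,\tilde{\mathbf d},M):Ef(X)=0\}$.
- **(N2′)** $K_0\le K\le\log^An$, $\ n^a\le\varsigma\le\min_kp_k\le\max_kp_k\le n^A$, and $\mathcal D>2M$.

The positive constants $c,C,C_1,K_0,n_0$ depend only on $\delta,a,A,\mathcal D$ and the parameters of $\mathcal H$. In particular, they never depend on the schedule. All results are for $n\ge n_0$. By (A3), upper bounds in $\|\cdot\|$ also hold in the Lebesgue $L^2$ norm.

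Define
$$\omega(t)=\frac1n\sum_Bw_B|B|\min\{1,|B|y(t)\},\qquad n_w=n\int_0^\tau\omega y\,d\Lambda_0,\qquad n_\infty=n\int_0^\tau y\,d\Lambda_0 .$$
We call $n_w$ the *effective sample size* and assume that it is positive. Note that $n_w\le n_\infty\le n/\delta$.

**Remark 1.** Zeng et al. (2024) assume

- **(A2)** $P(T^*>\tau\mid X)\ge\delta$ and $P(\Delta=1\mid X)\ge\delta$.

This implies (A2′) with $y\equiv1$ and a smaller $\delta$. Indeed, (A2) gives $\delta e^{-M}\le\Lambda_0(\tau)\le e^M\log(1/\delta)$. Choose $t_0$ with $\Lambda_0(t_0)=\delta e^{-M}/2$. Then $P(T^*\le t_0\mid X)\le\delta/2$, so
$$P(C^*\ge t_0\mid X)\ge P(\Delta=1,T^*>t_0\mid X)\ge\delta/2.$$
Under (A2), every balanced schedule therefore has $\omega\equiv1$ and $n_w\asymp n$.

The key lemma controls exponential moments of the whole objective. Let
$$Z(g)=L_w(f_0+g)-L_w(f_0),\qquad U(g)=-\frac{d}{d\epsilon}Z(\epsilon g)\Big|_{\epsilon=0}.$$

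**Lemma 1.** *Assume (A1), (A2′) and (N1). For every schedule, every $g$ with $\|g\|_\infty\le b$ and every $\theta\in\mathbb R$,*
$$Ee^{-Z(g)/4}\le e^{-c\,n_wv(g)},\qquad Ee^{\theta Z(g)}\le e^{C_\theta n_wv(g)},\qquad Ee^{\theta U(g)}\le e^{C_\theta n_wv(g)}.$$
*Here $c$ depends only on $(b,\delta,M)$, and $C_\theta$ only on $(b,\delta,M,\theta)$.*

**Theorem 1.** *Assume (A1), (A2′), (A3), (N1) and (N2′). For every schedule, every estimator $\tilde f\in\mathcal F$ and every $x>0$, with probability at least $1-3e^{-x}$,*
$$\|\hat f-f_0\|^2\le C\Big(V^{-2\gamma}+\frac{V+\mathcal E+x}{n_w}\Big).$$

**Remark 2.** Within a batch, Lemma 1 uses a Hellinger-type martingale argument, as van de Geer (1995) does for full counting process likelihoods. Overlapping batches are combined by Finner's (1992) inequality. Wang et al. (2014) use the same weight condition for networked samples. The new step is to show that one batch supplies an exponent of the correct order, uniformly in its size.

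### 3.2 Lower Bounds and Exact Rates

Call a schedule *regular* if its batches are disjoint with unit weights, or if
$$\int_0^\tau\omega^2y\,d\Lambda_0\ge\delta\int_0^\tau\omega y\,d\Lambda_0 .$$
FB is always regular. Under (A2), so is every balanced schedule. For worst-case statements we need the usual condition that no earlier layer is narrower than the dimension that sets the rate (compare Schmidt-Hieber, 2020, Theorem 3).

- **(N3)** $M\ge2$, and $\tilde d_i\le\min(d_0,\dots,d_i)$ for some $i$ with $\tilde\alpha_i/\tilde d_i=\gamma$.

Suprema over $f_0$ keep $\lambda_0$ and the law of $(X,C^*)$ fixed.

**Theorem 2.** *In the setting of Theorem 1, let the schedule be regular, let $V\le n_w$, and suppose $\mathcal E\le cV$. The mb-MPLE satisfies the last condition.*

*(a) If $V\ge C_1n_w\Upsilon_{n_w}^2$, then for every $f_0\in\mathcal H_0$, with probability at least $1-C/V$,*
$$cV/n_w\le\|\hat f-f_0\|^2\le CV/n_w .$$

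*(b) Under (N3),*
$$\sup_{f_0\in\mathcal H_0}E\|\hat f-f_0\|^2\asymp V^{-2\gamma}+V/n_w .$$

The next bound is the benchmark for arbitrary estimators. Under (A2) it is the known minimax bound (Zhong et al., 2022, Theorem 3.2).

**Proposition 1.** *Under (A1), (A2′), (A3), (N3) and $n_\infty\ge1$, every estimator $\check f$ satisfies $\sup_{f_0\in\mathcal H_0}E\|\check f-f_0\|^2\ge c\Upsilon_{n_\infty}^2$.*

Theorems 1 and 2, together with Remark 1, give the following strengthening of Theorem 1 of Zeng et al. (2024).

**Corollary 1.** *Assume (A1)–(A3), (N1) and (N2′), with $K\asymp\log n$. The mb-MPLE satisfies the following, uniformly over balanced schedules and hence over all batch sizes $2\le s\le n$.*

*(a) If $\varsigma\asymp n\Upsilon_n^2/\log^2n$, then*
$$E\|\hat f-f_0\|^2\le C\Upsilon_n^2\qquad\text{and}\qquad P\big(\|\hat f-f_0\|>C\Upsilon_n\big)\le3e^{-n\Upsilon_n^2}.$$

*(b) If $\varsigma\asymp n\Upsilon_n^2\log n$, then with probability tending to one,*
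$$c\,\Upsilon_n\log^{3/2}n\le\|\hat f-f_0\|\le C\,\Upsilon_n\log^{3/2}n .$$

*The constants may also depend on those implied by $\asymp$.*

**Remark 3.** Part (b) is the architecture (N2) of Zeng et al. (2024). They write its depth and sparsity with $O(\cdot)$, and their approximation step uses them as exact orders. Its capacity exceeds the optimal one by the factor $\log^3n$, and the estimator spends the excess on fitting noise. Since only $V$ matters, the rate in (a) is also attained at the constant depth $K_0$, with $\varsigma\asymp n\Upsilon_n^2/\log n$.

### 3.3 Adaptation

The best capacity, $n_w\Upsilon_{n_w}^2$, depends on unknown quantities. It can be selected from the data.

**Theorem 3.** *Assume (A1), (A2′), (A3), (N1) and $n_w\ge n^a$. Take $K=\lfloor\log n\rfloor$, all widths equal to $n$, and $\mathcal D>2M$. Let $(\tilde\varsigma,\tilde f)$ minimize*
$$L_w(f)+8(6p+13)\,\varsigma K\log n$$
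*over $1\le\varsigma\le n$ and $f\in\mathcal F(K,\varsigma,\mathbf p,\mathcal D)$. For every schedule and $x>0$, with probability at least $1-3e^{-x}$,*
$$\|\hat f-f_0\|^2\le C(\Upsilon_{n_w}^2+x/n_w).$$

## 4 Impact of Batch Size under Heavy Censoring

The effective sample size has an observable counterpart,
$$\hat n_w=\sum_Bw_B\sum_{i\in B}\Delta_i\,I\{T_j\ge T_i\text{ for some }j\in B\setminus\{i\}\}.$$
Section S1 shows that $E\hat n_w\asymp n_w$ and $E\sum_i\Delta_i\asymp n_\infty$. When $n_w$ grows polynomially, the best rate in Theorem 2(b) is $\Upsilon_{n_w}$. The minimax rate is $\Upsilon_{n_\infty}$. So a well-tuned mb-MPLE with a regular schedule is rate optimal exactly when, in expectation, a nonvanishing fraction of the events have an at-risk comparator in their batch. The following example shows that this can fail.

**Corollary 2.** *Let $\tau=1$ and $\lambda_0\equiv1$. Let $C^*$ be independent of $(X,T^*)$, with $P(C^*\ge t)=\min(1,n^{-1/2}t^{-2/3})$. Assume (A3) and (N3), and let $a<1/(8\gamma+4)$. For any balanced schedule with batches of size $s$, the mb-MPLE satisfies*
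$$\inf_{\mathcal F}\ \sup_{f_0\in\mathcal H_0}E\|\hat f-f_0\|^2\asymp\Big(n^{1/4}\sqrt{s\wedge\sqrt n}\,\Big)^{-2\gamma/(2\gamma+1)},$$
*where the infimum is over architectures satisfying (N2′) with $V\le n_w$. The minimax risk has order $n^{-\gamma/(2\gamma+1)}$.*

**Remark 4.** Here a fixed batch size halves the exponent, for SB as well as FB. The minimax rate is attained if and only if $s\gtrsim\sqrt n$. The conclusion that $s$ affects only the constant (Zeng et al., 2024, Remark 2) thus holds uniformly in $s$ under (A2), but can fail without (A2).

## 5 Discussion

For regular schedules, the worst-case risk of the mb-MPLE is determined, up to constants, by the capacity $V$ and the effective sample size $n_w$. The results concern global minimizers and estimators with a controlled optimization gap. We do not prove that SGD reaches such a gap. Theorem 1 covers every schedule, but we have not determined the exact rate for irregular ones, which include SB under some heavy censoring patterns. Batches chosen using the outcomes are also outside our framework.

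# Supplementary Material

## S1 Notation and Standard Tools

Integrals without limits run over $[0,\tau]$. Put
$$Y_i(t)=I(T_i\ge t),\quad N_i(t)=\Delta_iI(T_i\le t),\quad \mu_i=Y_ie^{f_0(X_i)},\quad Y_B=\sum_{i\in B}Y_i .$$
Use the filtration generated by all $X_i$, all $C_i^*$ and the past of the $N_i$. By (A1), the processes $\mathcal M_i=N_i-\int_0^\cdot\mu_i\,d\Lambda_0$ are orthogonal martingales with $d\langle\mathcal M_i\rangle=\mu_i\,d\Lambda_0$.

With $\delta_1=\delta\exp(-e^M/\delta)$, assumption (A2′) gives
$$P(T\ge t\mid X)\le y(t)\ \ (t\le\tau),\qquad P(T\ge t\mid X)\ge\delta_1y(t)\ \ (t\le t_0),\tag{S.1}$$
$$\int_0^{t_0}h\,d\Lambda_0\ge\delta\int h\,d\Lambda_0\quad\text{for nonincreasing }h\ge0.\tag{S.2}$$
Let $\iota_s=sy\min(1,sy)$, so that $\sum_Bw_B\iota_{|B|}=n\omega y$. Compensation and independence give
$$E\hat n_w=\sum_Bw_B|B|\int E\mu_1\,\big\{1-(1-EY_1)^{|B|-1}\big\}\,d\Lambda_0 .$$
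For $s\ge2$ and $z\in[0,1]$ we have $1-(1-z)^{s-1}\asymp\min(1,sz)$. Hence (S.1) and (S.2) yield $E\hat n_w\asymp n_w$. In the same way, $E\sum_i\Delta_i\asymp n_\infty$.

For bounded $g$, write $g_i=g(X_i)$. For $i\in B$, define the predictable processes
$$\pi_{B,i}=\frac{\mu_i}{\sum_{j\in B}\mu_j},\qquad z_{B,i}=g_i-\log\sum_{j\in B}\pi_{B,j}e^{g_j},\qquad u_{B,i}=g_i-\sum_{j\in B}\pi_{B,j}g_j,$$
and let $Q_B=\min_{z\in\mathbb R}\sum_{i\in B}Y_i(g_i-z)^2$. All are set to zero when $Y_B=0$. Then $\pi_{B,i}\le e^{2M}Y_i/Y_B$, and
$$-Z(g)=\sum_Bw_B\sum_{i\in B}\int z_{B,i}\,dN_i,\qquad U(g)=\sum_Bw_B\sum_{i\in B}\int u_{B,i}\,dN_i,$$
$$\sum_{i\in B}\mu_i(e^{z_{B,i}}-1)=0,\qquad\sum_{i\in B}\mu_iu_{B,i}=0.\tag{S.3}$$

Suppose $f,f'$ are bounded by $\mathcal D$ and $\|f-f'\|_\infty\le1/n$. Since $\sum_Bw_B|B|\le n$ and $n_w\le n/\delta$,
$$|L_w(f)-L_w(f')|\le2,\qquad n_w|v(f-f_0)-v(f'-f_0)|\le C.\tag{S.4}$$
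Writing $P_n$ for the empirical law of the $X_i$, (N1) gives
$$\|\hat f-f_0\|^2=v(\tilde f-f_0)+\{(P_n-P_X)\tilde f\}^2.\tag{S.5}$$

Besides Hoeffding's and Fano's inequalities, we use three standard results.

- **(T1)** (Finner, 1992.) If $F_B\ge0$ depends only on $(D_i)_{i\in B}$ and $w$ is a schedule, then $E\prod_BF_B^{w_B}\le\prod_B(EF_B)^{w_B}$.
- **(T2)** (Exponential supermartingale; Andersen et al., 1993, Chapter II.) For bounded predictable $h_i$,
$$E\exp\Big\{\sum_i\int h_i\,dN_i-\sum_i\int(e^{h_i}-1)\mu_i\,d\Lambda_0\Big\}\le1.$$
- **(T3)** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1.) If $\Gamma$ and $\Gamma_i$ are square integrable functions of the data and $\Gamma_i$ does not depend on $D_i$, then $\operatorname{Var}\Gamma\le\sum_iE(\Gamma-\Gamma_i)^2$.

## S2 Proof of Theorems

Lemmas 2–5 are stated and proved in Section S3. Let $C_0=(p+2)(5A+1)$. By Lemma 3, $\mathcal F$ has a $1/n$-net with at most $e^{C_0V}$ elements.

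### S2.1 Proof of Theorem 1

Apply Markov's inequality and the first bound of Lemma 1 at each point of the net. A union bound and (S.4) show that, with probability at least $1-e^{-x}$,
$$c\,n_wv(f-f_0)\le\tfrac14Z(f-f_0)+C_0V+x+C\quad\text{for all }f\in\mathcal F.\tag{S.6}$$
Let $f^*$ be the approximant of Lemma 4. The second bound of Lemma 1, with $\theta=1$, shows that with probability at least $1-e^{-x}$,
$$Z(f^*-f_0)\le Cn_wV^{-2\gamma}+x.\tag{S.7}$$
Hoeffding's inequality on the net gives, with probability at least $1-e^{-x}$,
$$\sup_{f\in\mathcal F}\{(P_n-P_X)f\}^2\le C(V+x)/n.\tag{S.8}$$
Since $Z(\tilde f-f_0)\le Z(f^*-f_0)+\mathcal E$ and $n_w\le n/\delta$, the theorem follows from (S.5)–(S.8). ∎

### S2.2 Proof of Theorem 2

The upper bounds follow from Theorem 1, by taking $x=V$ for (a) and integrating over $x$ for (b).

For the lower bound in (a), we show that some network improves on the loss of $f_0$ by order $V$, while no network close to $f_0$ can do so. Comparisons of this kind appear in Birgé and Massart (1993) and Chatterjee (2014). Let $m\asymp V$, $\phi_k$ and $f^*$ be as in Lemma 4.

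*Step 1: variance of the score.* We claim that
$$EU(g)^2\ge c\,n_wv(g)\quad\text{whenever }\|g\|_\infty\le\sqrt{12/\delta}.\tag{S.9}$$
We may center $g$. By (S.3), $U(g)=\sum_i\int H_i\,d\mathcal M_i$ with $H_i=\sum_{B\ni i}w_Bu_{B,i}$. Hence
$$EU(g)^2=E\sum_i\int H_i^2\mu_i\,d\Lambda_0.$$
Lemma 2 and Jensen's inequality give, for $t\le t_0$,
$$E\sum_{i\in B}\mu_iu_{B,i}^2\ge e^{-M}EQ_B\ge c\,\iota_{|B|}v(g).$$
For disjoint batches with unit weights, this and (S.2) prove (S.9).

In the other regular case, put $S=n\int\omega^2y\,d\Lambda_0\ge\delta n_w$. By (S.3) and (S.2),
$$E\sum_i\int H_i\,\omega g_i\,\mu_i\,d\Lambda_0=\int\omega\sum_Bw_B\,E\sum_{i\in B}\mu_iu_{B,i}^2\,d\Lambda_0\ge cSv(g).$$
By (S.1), $E\sum_i\int\omega^2g_i^2\mu_i\,d\Lambda_0\le e^MSv(g)$. The Cauchy–Schwarz inequality gives $EU(g)^2\ge cSv(g)$, which proves (S.9).

By (A3), $v(\phi_k)\ge\delta\{1/(3m)-1/m^2\}\ge\delta/(12m)$. Since $m\le n_w$, the function $g=\phi_k/\sqrt{n_wv(\phi_k)}$ is bounded by $\sqrt{12/\delta}$, and $n_wv(g)=1$. Lemma 1 gives $EU(g)^4\le C$, and (S.9) gives $EU(g)^2\ge c$. Hölder's inequality, in the form $E|U|\ge(EU^2)^{3/2}(EU^4)^{-1/2}$, now yields
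$$E|U(\phi_k)|\ge c\sqrt{n_w/m}.\tag{S.10}$$

*Step 2: the gain from fitting noise.* Let $\epsilon=\kappa\sqrt{m/n_w}$, where $\kappa\le M/2$ is chosen below. Set
$$g_\xi=f^*-f_0+\epsilon\sum_{k=0}^m\xi_k\phi_k,\qquad\Gamma=\max_{\xi\in\{\pm1\}^{m+1}}\{-Z(g_\xi)\}.$$
Given $\kappa$, take $C_1$ so large that $\|f^*-f_0\|_\infty\le\epsilon$. Then $\|g_\xi\|_\infty\le2\epsilon$. Hoeffding's lemma gives $z_{B,i}\ge u_{B,i}-2\epsilon^2I(Y_B\ge2)$, so
$$\Gamma\ge U(f^*-f_0)+\epsilon\sum_k|U(\phi_k)|-2\epsilon^2\hat n_w.$$
The first term has mean zero. By (S.10), $E\Gamma\ge(c\kappa-C\kappa^2)m$. Fix $\kappa$ small enough that $E\Gamma\ge2c_1V$ for a constant $c_1>0$.

*Step 3: concentration of the gain.* Let $\Gamma_i$ be $\Gamma$ computed after deleting subject $i$ from every batch. In a batch $B\ni i$, the deletion removes the event term of $i$, which is at most $4\epsilon I(Y_B\ge2)$ in absolute value. It changes the term of any other event by at most $C\epsilon\pi_{B,i}\le C\epsilon Y_i/Y_B$. Therefore $|\Gamma-\Gamma_i|\le C\epsilon\sum_{B\ni i}w_B\zeta_{B,i}$, where
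$$\zeta_{B,i}=\sum_{j\in B}\int Y_iI(Y_B\ge2)\{I(j=i)+1/Y_B\}\,dN_j .$$
The compensator of $\zeta_{B,i}$ is at most $2e^M\int Y_iI(Y_B\ge2)\,d\Lambda_0$. It is bounded by $2e^M/\delta$, and its mean is at most $2e^M|B|^{-1}\int\iota_{|B|}\,d\Lambda_0$. The integrands are at most $2$, so the martingale part has variance at most twice that mean. Thus
$$E\zeta_{B,i}^2\le C|B|^{-1}\int\iota_{|B|}\,d\Lambda_0.$$
By (T3) and Jensen's inequality,
$$\operatorname{Var}\Gamma\le C\epsilon^2\sum_i\sum_{B\ni i}w_BE\zeta_{B,i}^2\le C\epsilon^2n_w\le CV.$$
So $\Gamma\ge c_1V$ with probability at least $1-C/V$. On that event, Lemma 4, (S.4) and $\mathcal E\le c_1V/2$ imply
$$-Z(\tilde f-f_0)\ge c_1V/2-2.\tag{S.11}$$

*Step 4: a large gain forces a large error.* Take $\theta=2(C_0+2)/c_1$. Apply the second bound of Lemma 1 with $-\theta$ at each point of the net. With probability at least $1-e^{-V}$,
$$-\theta Z(f-f_0)\le Cn_wv(f-f_0)+(C_0+1)V+C\quad\text{for all }f\in\mathcal F.$$
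Together with (S.11), this gives $Cn_wv(\tilde f-f_0)\ge V-C\ge V/2$. Part (a) follows from (S.5).

*Step 5: the approximation term.* Lemma 3 provides an $n^{-\gamma-1}$-net of $\mathcal F$ with at most $e^{CV}$ points. Apply Lemma 5 with a new $m\asymp V$, so large that $2^{m/8}>e^{CV}$.

Suppose every function of Lemma 5 were within $c_2m^{-\gamma}/3$ of $\mathcal F$ in the seminorm $v^{1/2}$. Then the approximants of two of them would share a net point, giving $c_2m^{-\gamma}/3\le2n^{-\gamma-1}$. This is impossible for large $n$, because $m\le Cn$.

By (S.5), some $f_0\in\mathcal H_0$ therefore has $\|\hat f-f_0\|^2\ge cV^{-2\gamma}$ for every sample. If $V<C_1n_w\Upsilon_{n_w}^2$, then $V/n_w\le CV^{-2\gamma}$. Otherwise (a) supplies the term $V/n_w$. This proves (b). ∎

### S2.3 Proof of Theorem 3

Here $A=1$. Writing $V_\varsigma=\varsigma K\log n$, the penalty equals $8(C_0+1)V_\varsigma$. Inequalities (S.6) and (S.8) use only Lemmas 1 and 3, so they are available for every $\varsigma\ge1$. Apply them with $x+\varsigma$ in place of $x$. Since $\sum_\varsigma e^{-\varsigma}<1$, they hold for all $\varsigma$ simultaneously with probability at least $1-2e^{-x}$.

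The choice $\varsigma^*=\lceil n_w\Upsilon_{n_w}^2/(K\log n)\rceil$ satisfies (N2′) with $a/(4\gamma+2)$ in place of $a$. Let $f^*$ be its approximant from Lemma 4. By (S.6), the definition of $\tilde f$, and (S.7),
$$\begin{aligned}
c\,n_wv(\tilde f-f_0)+(C_0+1)V_{\tilde\varsigma}&\le\tfrac14\{Z(\tilde f-f_0)+8(C_0+1)V_{\tilde\varsigma}\}+x+C\\
&\le\tfrac14\{Z(f^*-f_0)+8(C_0+1)V_{\varsigma^*}\}+x+C\\
&\le C(n_w\Upsilon_{n_w}^2+x).
\end{aligned}$$
Now use (S.5) and (S.8). ∎

### S2.4 Proof of Proposition 1

Use the functions of Lemma 5. The Kullback–Leibler divergence of the sample law under such a function $f$ from the sample law under the zero function is
$$nE_f\int Y_1\{f(X_1)e^{f(X_1)}-e^{f(X_1)}+1\}\,d\Lambda_0\le Cn_\infty m^{-2\gamma}.$$
Choose $m\asymp n_\infty^{1/(2\gamma+1)}$ with $m\ge100$, so large that this is at most $m/100$. By Fano's inequality, every test among the $2^{m/8}$ or more hypotheses has maximal error probability at least $1/2$. The hypotheses are $c_2m^{-\gamma}$-separated in $\|\cdot\|$. So the maximal risk is at least $cm^{-2\gamma}\asymp\Upsilon_{n_\infty}^2$. ∎

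### S2.5 Proof of Corollary 2

Take $y(t)=P(C^*\ge t)$ and $t_0=1$. Then $\omega=\min(1,sy)$ and $n_\infty\asymp\sqrt n$. If $s\ge\sqrt n$, then $\omega\equiv1$. Otherwise $\omega=1$ exactly on $[0,t_s]$, where $t_s=n^{-3/4}s^{3/2}$, and
$$\int_0^{t_s}y\,dt=n^{-3/4}(3\sqrt s-2),\qquad\int_{t_s}^1sy^2\,dt\le3n^{-3/4}\sqrt s.$$
In both cases $n_w\asymp n^{1/4}\sqrt{s\wedge\sqrt n}$ and $\int\omega^2y\ge\frac14\int\omega y$. The schedule is therefore regular once we take $\delta\le1/4$. Minimize the expression in Theorem 2(b) over $V$; the condition on $a$ makes $V\asymp n_w\Upsilon_{n_w}^2$ admissible. The minimax statement follows from Proposition 1 and the case $s=n$. ∎

## S3 Technical Lemmas and Proofs

### S3.1 Risk Sets

**Lemma 2.** *Let $|B|=s\ge2$, $\|g\|_\infty\le b$ and $0\le\theta\le\theta_0$. With constants depending only on $(b,\theta_0,\delta,M)$,*
$$\log Ee^{\theta Q_B(t)}\le C\theta\,\iota_s(t)v(g)\ \ (t\le\tau),\qquad\log Ee^{-\theta Q_B(t)}\le-c\theta\,\iota_s(t)v(g)\ \ (t\le t_0).$$

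*Proof.* Fix $t$ and center $g$. We may assume $y=y(t)>0$.

For the first bound, put $\eta_i=e^{\theta Y_ig_i^2}-1$. Then $0\le\eta_i\le C$ and $E\eta_i\le C\theta yv(g)\le Cy$. Also $e^{\theta Q_B}\le\prod_{i\in B}(1+\eta_i)$, which settles the case $sy\ge1$. If $sy<1$, we use that $Q_B=0$ unless two subjects are at risk:
$$e^{\theta Q_B}-1\le I(Y_B\ge2)\sum_i\eta_i\prod_{k\ne i}(1+\eta_k)\le\sum_{i\ne j}\eta_i\,Y_j(1+\eta_j)\prod_{k\ne i,j}(1+\eta_k).$$
By independence, the expectation is at most $Cs^2y^2\theta v(g)e^{Csy}\le C\theta\iota_sv(g)$.

For the second bound, let $h=\min(\lfloor s/2\rfloor,\lfloor1/y\rfloor)$, so that $\frac13\min(1,sy)\le hy\le1$. The batch contains at least $s/(4h)$ disjoint groups of size $2h$. In each group, let $W=(g_i-g_j)^2/2$, where $i,j$ are its first two at-risk members. Set $W=0$ if there are fewer than two. These variables are independent and bounded, and their sum is at most $Q_B$.

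By (S.1), both halves of a group contain an at-risk subject with probability at least $(1-e^{-\delta_1hy})^2\ge(\delta_1hy/2)^2$. Given the at-risk indicators, the covariates of the at-risk subjects are i.i.d., with a law that is at least $\delta_1P_X$. Hence $EW\ge c(hy)^2v(g)$. Since $W$ is bounded, $Ee^{-\theta W}\le e^{-c\theta EW}$. Multiplying over the groups gives the exponent $-c\theta\,sy\cdot hy\,v(g)$, as required. ∎

### S3.2 Proof of Lemma 1

Fix $B$ and drop it from the subscripts of $z$, $u$ and $\pi$. We have $|z_i|,|u_i|\le2b$, and we claim that
$$Q_B\le\sum_iY_iz_i^2\le CQ_B,\qquad\sum_iY_iu_i^2\le CQ_B.\tag{S.12}$$
The first inequality follows from the definition of $Q_B$. For the others, shift $g$ so that $\sum_iY_ig_i=0$; this leaves $z_i$ and $u_i$ unchanged. Then $Q_B=\sum_iY_ig_i^2$. Both $|z_i-g_i|$ and $|u_i-g_i|$ are at most $C\sum_j\pi_j|g_j|\le C(Q_B/Y_B)^{1/2}$, which proves (S.12).

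By (T2) and the Cauchy–Schwarz inequality,
$$E\exp\Big\{\frac12\sum_{i\in B}\int h_i\,dN_i\Big\}\le\Big[E\exp\int\sum_{i\in B}\mu_i(e^{h_i}-1)\,d\Lambda_0\Big]^{1/2}.\tag{S.13}$$
We use this with $h_i=z_i/2$, $h_i=-2\theta z_i$ and $h_i=2\theta u_i$. By (S.3) and (S.12),
$$\begin{aligned}
\sum_i\mu_i(e^{z_i/2}-1)&=-\tfrac12\sum_i\mu_i(e^{z_i/2}-1)^2\le-cQ_B,\\
\sum_i\mu_i(e^{-2\theta z_i}-1)&=\sum_i\mu_i\{e^{-2\theta z_i}-1+2\theta(e^{z_i}-1)\}\le C_\theta Q_B,\\
\sum_i\mu_i(e^{2\theta u_i}-1)&=\sum_i\mu_i\{e^{2\theta u_i}-1-2\theta u_i\}\le C_\theta Q_B.
\end{aligned}$$

Let $\Lambda=\Lambda_0(\tau)\le1/\delta$ and $\beta\in\mathbb R$. Apply Jensen's inequality, under the probability measure $d\Lambda_0/\Lambda$, to the exponential of $\beta\Lambda Q_B(t)-\log Ee^{\beta\Lambda Q_B(t)}$. Taking expectations gives
$$\log E\exp\Big(\beta\int Q_B\,d\Lambda_0\Big)\le\frac1\Lambda\int\log Ee^{\beta\Lambda Q_B(t)}\,d\Lambda_0(t).$$
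By Lemma 2 and (S.2), the logarithm of the left side of (S.13) is therefore at most $-c\,v(g)\int\iota_{|B|}\,d\Lambda_0$ for the first choice of $h_i$. For the other two it is at most $C_\theta v(g)\int\iota_{|B|}\,d\Lambda_0$. Finally, apply (T1) and use $\sum_Bw_B\int\iota_{|B|}\,d\Lambda_0=n_w$. ∎

### S3.3 Entropy and Approximation

The first lemma is a version of Lemma 5 of Schmidt-Hieber (2020).

**Lemma 3.** *Let $K,\varsigma\ge1$, let all widths be at most $n^A$, and let $u\ge1$. Then $\mathcal F$ contains an $n^{-u}$-net in the sup-norm with log-cardinality at most $(p+2)(5A+u)V$.*

*Proof.* Discard first-layer neurons with no outgoing weight. At most $(p+2)\varsigma$ nonzero parameters remain, among at most $(K+1)G^2$ positions, where $G=n^A+1$. By induction, the outputs of layer $k$ are bounded by $G^k$. Changing every parameter by at most $\eta$ changes these outputs by at most $kG^k\eta$.

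Round the parameters toward zero on a grid of mesh $\eta=n^{-u}/\{2(K+1)G^{K+1}\}$. This gives an $n^{-u}/2$-cover with at most $\{6(K+1)G^2/\eta\}^{(p+2)\varsigma}$ elements. Pick one point of $\mathcal F$ from each ball that meets $\mathcal F$, and take logarithms. ∎

The next lemma gives an entropy-optimal approximation rate for sparse networks. Nagler (2026) proves such a rate for fully connected networks and Hölder balls, by a different encoding. Our construction combines Yarotsky's (2017) multiplication network, bit extraction (Bartlett et al., 2019), Cantor encoding (Siegelmann and Sontag, 1995), and level-dependent quantization (Siegel, 2023).

**Lemma 4.** *Under (N2′) there is a constant $c_0\le1$ with the following property. Let $m$ be the largest power of two not exceeding $c_0V$, and let $\phi_k(x)=\sigma(1-|mx_1-k|)$ for $0\le k\le m$. Every $f_0\in\mathcal H_0$ has an approximant $f^*\in\mathcal F$ with*
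$$\|f^*-f_0\|_\infty\le CV^{-\gamma}.$$
*Moreover, for all $\epsilon\in[0,M/2]$ and all signs $\xi_k$, the function $f^*+\epsilon\sum_k\xi_k\phi_k$ is within $1/n$ of an element of $\mathcal F$ in the sup-norm.*

*Proof.* Put
$$\varepsilon=a/4,\quad\ell=\lfloor\varepsilon\log_3n\rfloor,\quad\Theta=3^\ell,\quad R=\lfloor K/K_0\rfloor,\quad u=(A+1)\max_i(\alpha_i+1).$$
Note that $m\le n^{A+1}$. The *size* of a network is its number of neurons plus its number of nonzero parameters. In Steps 1–4 the parameters may be as large as $n^C$. The implied constants do not depend on $K_0$ or $c_0$.

The identity $z=\sigma(z)-\sigma(-z)$ carries a value through a layer at constant cost. It lets us compose networks and run them in parallel. Clipping a value to an interval also has constant cost.

*Step 1: elementary modules.* Let $\varphi_2(z)=2\min(z,1-z)$. Let $\varphi_3$ be the piecewise linear function through $(0,0)$, $(\frac13,1)$, $(\frac23,0)$ and $(1,1)$. On $[0,1]$, the $i$-fold iterate of either map has at most $3^i$ linear pieces, with slopes bounded by $3^i$. Performing $\ell$ iterations per layer realizes the iterate with depth $O(1+i/\ell)$ and size $O((1+i/\ell)n^\varepsilon)$.

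Put $\chi(z)=\sigma(3z-1)-\sigma(3z-2)$, which is $0$ for $z\le\frac13$ and $1$ for $z\ge\frac23$. The following modules have depth $O(1)$ and size $O(n^{2\varepsilon})$.

- *Products.* On $[0,1]$ we have $z^2=z-\sum_{i\ge1}4^{-i}\varphi_2^{\circ i}(z)$. Truncate after $O(\log n)$ terms and use $zz'=|\frac{z+z'}2|^2-|\frac{z-z'}2|^2$. With clipping of intermediate results, this multiplies any fixed number of factors in $[-1,1]$ with error $O(n^{-u})$.
- *Distance to the integers.* On $[-1,n^C]$ we have $\operatorname{dist}(z,\mathbb Z)=\frac12\varphi_2^{\circ i}(2^{1-i}(z+1))$ for a suitable $i=O(\log n)$.
- *Rounding.* Suppose $|z-k|\le\frac13$ for an integer $0\le k<\Theta^D$, where $D=O(1)$. The leading base-$\Theta$ digit of $k$ is $\sum_{i=1}^{\Theta-1}\chi(z+1-i\Theta^{D-1})$. Subtracting its contribution and repeating gives a network with $\operatorname{rd}(z)=k$.

*Step 2: tables.* Let $b_0,\dots,b_{m'-1}\in\{0,1\}$ with $m'\le n^C$, padded by zeros. Put $\nu=R\ell$ and
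$$t_j=\sum_{i=0}^{\nu-1}2b_{j\nu+i}3^{-i-1}.$$
For an integer $k=j\nu+i$ with $0\le i<\nu$, the maps $k\mapsto t_j$ and $k\mapsto i$ are restrictions of piecewise linear functions with $O(1+m'/\nu)$ pieces. On numbers with ternary digits in $\{0,2\}$, the map $\varphi_3$ shifts the digits and $\chi$ reads the first bit. Therefore
$$b_k=\sum_{i'=0}^{\nu-1}\sigma\big(\chi(\varphi_3^{\circ i'}(t_j))-|i-i'|\big).$$
So $k\mapsto b_k$ is computed exactly with depth $O(R)$ and size
$$O(m'/\nu+\nu Rn^\varepsilon)=O\big(m'/(R\log n)+n^{2\varepsilon}\big).$$

*Step 3: signed sums of bumps.* Fix $r$ and a multi-index $\beta$. Let $\Psi_\beta(z)=\prod_{l=1}^rz_l^{\beta_l}\sigma(1-|z_l|)$. For $2^{jr}\le m$ and signs $\xi_k$, consider
$$\sum_{k\in\{0,\dots,2^j\}^r}\xi_k\Psi_\beta(2^jx-k),\qquad x\in[0,1]^r.\tag{S.14}$$
Split the sum according to the residue $e\in\{0,1,2\}^r$ of $k$ modulo $3$. For a given $e$, compute
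$$z_l=(2^jx_l-e_l)/3,\qquad\theta_l=\sigma(1-3\operatorname{dist}(z_l,\mathbb Z)),\qquad k_l=e_l+3\operatorname{rd}(z_l).$$
If some $\theta_l=0$, all terms of this residue class vanish at $x$. Otherwise the rounding is exact, and the class contributes the single term $\xi_k\prod_l\theta_l(2^jx_l-k_l)^{\beta_l}$.

Retrieve $\xi_k$ by Step 2 at the index $\sum_lk_l(2^j+1)^{l-1}$, and clip $\xi_k$ and each $2^jx_l-k_l$ to $[-1,1]$. The resulting product is correct in both cases. Hence (S.14) is approximated uniformly within $O(n^{-u})$, with depth $O(R)$ and size $O(2^{jr}/(R\log n)+n^{2\varepsilon})$. The case $r=1$, $\beta=0$, $2^j=m$ gives $\sum_k\xi_k\phi_k$.

*Step 4: Hölder functions and their compositions.* Let $h$ have bounded $\alpha$-Hölder norm on $[0,1]^r$, where $\alpha\le\max_i\alpha_i$. Let $\mathcal T_{j,k}$ be its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at $2^{-j}k$. Put $\psi_{j,k}(x)=\Psi_0(2^jx-k)$ and $S_j=\sum_k\psi_{j,k}\mathcal T_{j,k}$. The $\psi_{j,k}$ form a partition of unity, so $\|h-S_j\|_\infty\le C2^{-j\alpha}$.

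Multilinear interpolation gives $\psi_{j-1,k'}=\sum_k\psi_{j-1,k'}(2^{-j}k)\psi_{j,k}$. Therefore
$$S_j-S_{j-1}=\sum_k\psi_{j,k}\Big\{\mathcal T_{j,k}-\sum_{k'}\psi_{j-1,k'}(2^{-j}k)\mathcal T_{j-1,k'}\Big\}.$$
By Taylor's theorem, the polynomial in braces is $O(2^{-j\alpha})$ on a cube of side $2^{-j}$ with vertex $2^{-j}k$. Norms on polynomials of fixed degree are equivalent, so its coefficients in the variable $2^jx-k$ are $O(2^{-j\alpha})$. With $J$ the largest integer such that $2^{Jr}\le m$, we obtain
$$S_J=\sum_{j=0}^J\sum_{|\beta|<\alpha}C2^{-j\alpha}\sum_kc_{j,k,\beta}\Psi_\beta(2^jx-k),\qquad|c_{j,k,\beta}|\le1.$$

Every number in $[-1,1]$ is within $2^{-I}$ of a sum $\sum_{i=1}^I\pm2^{-i}$. At level $j$, use $I=\lceil(\alpha+1)(J-j+1)\rceil$ such digits. The total quantization error is at most $C\sum_j2^{-J\alpha}2^{-(J-j)}\le C2^{-J\alpha}$. Level $j$ becomes a linear combination of $O(J-j+1)$ functions of the form (S.14). The coefficients of these combinations have bounded absolute sum over all levels.

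By Step 3, $h$ is approximated within $Cm^{-\alpha/r}$ by a network of depth $O(R)$ and size
$$\sum_{j=0}^J(J-j+1)\,O\Big(\frac{2^{jr}}{R\log n}+n^{2\varepsilon}\Big)=O\Big(\frac m{R\log n}+n^{3\varepsilon}\Big).\tag{S.15}$$

Apply this to each component of each $h_i$, after rescaling $[a_i,b_i]$ to $[0,1]$. If $b_i-a_i\le n^{-u}$, a constant already has the required accuracy, so the rescaling weights stay below $n^u$. Clip the outputs to $[a_{i+1},b_{i+1}]$ and compose. The sup-norm errors after each level satisfy
$$\mathrm{err}_i\le Cm^{-\alpha_i/\tilde d_i}+C\,\mathrm{err}_{i-1}^{\alpha_i\wedge1}.$$
The resulting network $f^*$ has error at most $Cm^{-\gamma}$, depth $O(R)$ and size (S.15). Adding $\epsilon$ times the network for $\sum_k\xi_k\phi_k$ preserves the bounds on depth and size.

*Step 5: parameters in $[-1,1]$.* Suppose the network has $R'=O(R)$ hidden layers and parameters bounded by $\Theta^D$, where $D=O(1)$. Divide $W_k$ by $\Theta^D$ and $v_k$ by $\Theta^{D(k+1)}$. By homogeneity of $\sigma$, the output is divided by $\Theta^{D(R'+1)}$.

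Two layers with $2\Theta$ unit weights multiply a nonnegative number by $\Theta$: one copies it and the other adds the copies. Apply this $D(R'+1)$ times to the positive and negative parts of the output. The depth is at most $CR\le K$ if $K_0$ is large, and we pad it to $K$.

Since $K\le2K_0R$, the final size is at most $CK_0c_0\varsigma+Cn^{3\varepsilon}$. For small $c_0$ and large $n$ this is at most $\varsigma$, so the sparsity and width constraints hold. The sup-norm is at most $3M/2+o(1)<\mathcal D$. ∎

### S3.4 A Packing of the Composition Class

This construction follows the proof of Theorem 3 of Schmidt-Hieber (2020).

**Lemma 5.** *Assume (A3) and (N3), and let $r=\tilde d_i$ for the index $i$ in (N3). For every $m=J^r\ge8$ with $J$ an integer, $\mathcal H_0$ contains at least $2^{m/8}$ functions bounded by $Cm^{-\gamma}$, any two of which satisfy $v(f-f')^{1/2}\ge c_2m^{-\gamma}$ for a constant $c_2>0$.*

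*Proof.* Let $\Phi\ge0$ be smooth, nonzero and supported in $[0,\frac12]^r$. Scale it so that all the functions
$$J^{-\alpha_i}\sum_{k\in\{0,\dots,J-1\}^r}\xi_k\Phi(Jx-k),\qquad\xi\in\{0,1\}^m,$$
have $\alpha_i$-Hölder norm at most $1$, for every $J$. Use such a function as the first component of $h_i$. Let the earlier layers pass on the first $r$ coordinates. Let each later layer $j$ have first component $z_1^{\alpha_j\wedge1}$. Set all other components to zero.

The composition equals $m^{-\gamma}\sum_k\xi_k\Phi(Jx-k)^{\tilde\alpha_i/\alpha_i}$. Subtract its $P_X$-mean in the last layer. All Hölder norms remain at most $2$, so the result lies in $\mathcal H_0$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{m/8}$ vectors $\xi$ with pairwise Hamming distances at least $m/8$. The difference $g$ of two such uncentered functions has $\int g^2\,dx\ge cm^{-2\gamma}$ and vanishes on at least half of the cube. By (A3),
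$$v(g)\ge\delta\Big\{\int g^2dx-\Big(\int g\,dx\Big)^2\Big\}\ge\frac\delta2\int g^2dx ,$$
where these integrals run over $[0,1]^p$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

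Ghosal, S., Meng, X. and Li, Y. (2026). Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Ou, W. and Bölcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv preprint.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24.

Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *J. Comput. System Sci.* 50.

Tarkhan, A. and Simon, N. (2024). An online framework for survival analysis: reframing Cox proportional hazards model for large data sets and neural networks. *Biostatistics* 25.

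Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23.

Wang, Y., Ramon, J. and Guo, Z.-C. (2014). Learning from networked examples. arXiv:1405.2600.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Zeng, L., Tang, W., Ren, Z. and Ding, Y. (2024). Mini-batch estimation for deep Cox models: statistical foundations and practical guidance. arXiv:2408.02839.

Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. *Ann. Statist.* 50.
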